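\documentclass{article}
\usepackage[a4paper]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\newcommand{\mc}{\mathcal}
\newcommand{\one}{\mathbf 1}
\newcommand{\head}[1]{\par\vspace{0.3cm}\noindent\textbf{#1}}
\newcommand{\gap}{\par\vspace{0.3cm}\noindent}

\title{Continuous Classification Aggregation by Swapping Objects}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{center}
\textbf{Abstract}
\end{center}
A continuum of individuals classify $m\ge3$ objects fuzzily into $2\le p\le m$ types. We give a short, elementary proof of Meng's theorem that the optimal, independent and zero unanimous aggregation functions are exactly the weighted arithmetic means. For continuous profiles the weight is a Borel probability measure. For measurable or unrestricted profiles it is a finitely additive probability vanishing on null sets, and it need not be countably additive. The proof uses one family of profiles, obtained by swapping objects in a crisp classification, and no functional analysis.

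\tableofcontents

\section{Introduction}
The group identification problem of Kasher and Rubinstein (1997) \cite{kr} led Maniquet and Mongin (2016) \cite{mm} to ask how a finite society can sort objects into types without leaving a type empty. With three or more types, they found that independence and unanimity allow only dictatorships. Cailloux-Hervouin-Ozkes-Sanver (2024) \cite{chos} weakened the unanimity condition, and Filmus (2026) \cite{fil} gave a quantitative version of the impossibility.

\gap
The picture changes when an object may be divided among several types. For finitely many individuals and at least three objects, Fioravanti (2025) \cite{fio} characterized the weighted arithmetic means by optimality, independence and zero unanimity. His proof rests on the allocation theorem of Acz\'el-Ng-Wagner (1984) \cite{anw}.

\gap
Meng (2025) \cite[Theorem 1]{meng} stated this characterization for a continuum of individuals. The argument there solves a Cauchy equation near the origin, extends the solution, identifies the extension by a recursion, applies the Riesz representation theorem, and then compares the measures obtained for different types. It takes for granted that each social proportion is a continuous function of the corresponding individual proportions alone.

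\gap
The statement in \cite{meng} places no regularity condition on profiles, and this matters. For continuous profiles it is true as worded. For measurable or unrestricted profiles it is false if ``probability measure'' has its usual meaning (see \textbf{Proposition 2}): the weights must be the finitely additive probabilities that vanish on null sets. A later version \cite{rev} of Meng's paper separates continuous from measurable profiles and makes this correction. Finitely additive weights also occur in the work of Herzberg (2015) \cite{her} on pooling infinitely many opinions.

\gap
The proof in \cite[Sections 3.1--3.2]{rev} is the simplest earlier one known to us. It constructs one family of profiles to show that the rule acts entry by entry and a second family to obtain additivity, checking the feasibility of each by inequalities. It then matches the types, extends the additive map to a bounded linear functional, and represents that functional, using the Riesz theorem for continuous profiles.

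\gap
In this paper we prove the theorem for all $m\ge3$ and $2\le p\le m$, as worded for continuous profiles and in its corrected form for measurable and unrestricted ones. We start from a crisp classification, swap one fixed object with each object in turn, and mix the results. Compared with \cite{rev}, the proof is simpler in three ways.
\begin{itemize}
\item These mixtures replace both families of profiles. They are feasible by convexity, so no inequality has to be checked.
\item One identity shows that the rule acts entry by entry and that it treats all objects and all types alike. The separate step for matching types disappears.
\item The weight is read directly from the additive map. We extend no functional and invoke no representation theorem.
\end{itemize}
The further results of \cite{rev}, and the case $m=2$, are not our subject.

\gap
\textbf{Section \ref{model}} sets up the model, and \textbf{Section \ref{eg}} displays the idea on one matrix. The results are in \textbf{Section \ref{results}} and their proofs are in the appendix.

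\section{Acknowledgements}
This paper owes the following to earlier work.
\begin{itemize}
\item The theorem is Meng's \cite{meng,rev}. From \cite{rev} we also take the plan of passing from rows to entries before proving additivity, and the device of comparing an entry with a complementary row supported on two types. A mixture of two crisp classifications is used there to identify the weight.
\item Obtaining Cauchy's equation by dividing a unit into three parts goes back at least to Acz\'el-Wagner (1980) \cite{aw} and McConway (1981) \cite{mcc}. Mixtures of permutation matrices are familiar from Birkhoff (1946) \cite{bir}.
\item \textbf{Lemma 2} is classical in substance. For continuous functions it is a form of the theorem of Riesz (1909) \cite{rie}. We prove it in full with the standard devices of step functions, tent functions and quantiles.
\item The ultrafilter in \textbf{Proposition 2} follows Fishburn (1970) \cite{fis} and Kirman-Sondermann (1972) \cite{ks}.
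\end{itemize}

\section{Model}\label{model}
We write the model of \cite{meng} in matrix notation. The individuals form the interval $I=[0,1]$, and ``a.e.'' refers to the Lebesgue measure $\lambda$. There are $m$ objects and $p$ types, with $2\le p\le m$. A \textsl{fuzzy classification} is a nonnegative $m\times p$ matrix $a$ in which every row sums to $1$ and every column sums to at least $1$. The entry $a_{jt}$ is the proportion of object $j$ placed in type $t$, and $a_j$ denotes row $j$. These matrices form a convex set $\mc C$. We call $a\in\mc C$ \textsl{crisp} if each of its rows is one of the unit vectors $e_1,\dots,e_p$.

\gap
We fix a class $\mc F$ of functions $I\to[0,1]$, together with a notion of \textsl{weight}, in one of two ways.
\begin{itemize}
\item[(M)] $\mc F$ consists of the $\Sigma$-measurable functions, where $\Sigma$ is any $\sigma$-algebra on $I$ containing the Borel sets. A weight is a finitely additive probability on $\Sigma$ that vanishes on the $\lambda$-null members of $\Sigma$.
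\item[(C)] $\mc F$ consists of the continuous functions. A weight is a countably additive Borel probability measure on $I$.
\end{itemize}
A \textsl{profile} is a map $c\colon I\to\mc C$ whose entries $c_{jt}$ belong to $\mc F$. Taking $\Sigma=2^I$ in (M) leaves the profiles unrestricted. Any $f\in\mc F$ occurs in any prescribed cell $(j,t)$ of some profile, for instance
\begin{equation}\label{occur}
fa+(1-f)b,\qquad\text{where $a,b$ are crisp, } a_{jt}=1,\ b_{jt}=0.
\end{equation}
A \textsl{fuzzy classification aggregation function (FCAF)} is a map $\alpha$ from profiles to $\mc C$. The following assumptions range over all profiles $c,c'$, objects $j$ and types $t$.

\head{Assumption 1} (Optimality)\textbf{.} If $\sum_{j}c_{jt}=h$ a.e.\ for a constant $h$, then $\sum_j\alpha(c)_{jt}=h$.

\head{Assumption 2} (Independence)\textbf{.} If $c_j=c'_j$ a.e., then $\alpha(c)_j=\alpha(c')_j$.

\head{Assumption 3} (Zero Unanimity)\textbf{.} If $c_{jt}=0$ a.e., then $\alpha(c)_{jt}=0$.

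\gap
The \textsl{weighted arithmetic mean} with weight $\mu$ is given by
\[\alpha_\mu(c)_{jt}=\int_Ic_{jt}\,d\mu.\]
In (M), the integral of a simple function is the usual finite sum, and it extends to bounded measurable functions by uniform limits. In both settings the integral is linear and monotone and preserves constants. Functions that agree a.e.\ have the same integral: in (M) because $\mu$ vanishes on null sets, and in (C) because they agree everywhere. These properties give the easy half of the theorem at once.

\head{Proposition 1.} For every weight $\mu$, the map $\alpha_\mu$ is an optimal, independent and zero unanimous FCAF.

\gap
The next proposition explains the definition of a weight in (M). With countably additive probability measures in place of weights, both directions of the theorem would fail.

\head{Proposition 2.} In setting (M), integration against the point mass $\delta_0$ violates zero unanimity. Moreover, some optimal, independent and zero unanimous FCAF is not integration against any countably additive probability measure.

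\section{An Illustration}\label{eg}
Take a crisp classification $a$, an object $j$ called the \textsl{hub}, and coefficients $f_1,\dots,f_m\in\mc F$ with sum $1$. Let $a^{j\ell}$ be $a$ with rows $j$ and $\ell$ interchanged, so that $a^{jj}=a$. We call
\[s=\sum_{\ell=1}^mf_\ell\,a^{j\ell}\]
a \textsl{swap profile}. Interchanging rows does not alter column totals, so $s$ is a profile in which every individual reports the column totals of $a$. Its rows are
\begin{equation}\label{rows}
s_j=\sum_{\ell=1}^mf_\ell\,a_\ell,\qquad s_\ell=f_\ell\,a_j+(1-f_\ell)\,a_\ell\quad(\ell\ne j).
\end{equation}

\head{Example 1.} Let $(m,p)=(4,3)$ and let object $1$ be the hub. Then
\[a=\begin{pmatrix}1&0&0\\0&1&0\\0&0&1\\0&0&1\end{pmatrix}
\qquad\text{gives}\qquad
s=\begin{pmatrix}f_1&f_2&f_3+f_4\\f_2&1-f_2&0\\f_3&0&1-f_3\\f_4&0&1-f_4\end{pmatrix}.\]
The first row of $s$ can be any row at all. Under the three assumptions, the second column and the second row give $\alpha(s)_{12}=1-\alpha(s)_{22}=\alpha(s)_{21}$. This number depends only on the second row, hence only on $f_2$. This is why $\alpha$ acts entry by entry. The first column of $s$ can be any division of one unit, and this is why the action is additive.

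\section{Results}\label{results}
Both lemmas and the theorem hold in each of the settings (M) and (C). Call a map $L\colon\mc F\to[0,1]$ an \textsl{average} if $L(1)=1$, if $L(f)=0$ whenever $f=0$ a.e., and if
\[L(f+g)=L(f)+L(g)\qquad\text{whenever }f,g,f+g\in\mc F.\]

\head{Lemma 1.} Let $m\ge3$, and let $\alpha$ be an optimal, independent and zero unanimous FCAF. Then there is an average $L$ such that $\alpha(c)_{jt}=L(c_{jt})$ for all $c$, $j$ and $t$.

\head{Lemma 2.} For every average $L$ there is a weight $\mu$ such that $L(f)=\int_If\,d\mu$ for all $f\in\mc F$.

\head{Theorem 1} (Meng \cite{meng,rev})\textbf{.} Suppose $m\ge3$ and $2\le p\le m$. The optimal, independent and zero unanimous FCAFs are exactly the weighted arithmetic means $\alpha_\mu$, where $\mu$ is a weight of the chosen setting. The weight is unique.

\gap
In setting (M), countable additivity amounts to one further property of the rule.

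\head{Corollary 1.} In setting (M), the weight $\mu$ in \textbf{Theorem 1} is countably additive iff $\alpha_\mu(c^n)\to\alpha_\mu(c)$ whenever a sequence of profiles $c^n$ converges pointwise to $c$.

\head{Remark.} The proof for (M) uses no special property of $(I,\lambda)$. It applies word for word to a finite society with counting measure, and so gives the representation in \cite{fio} without the theorem of \cite{anw}. The proof of \textbf{Lemma 1} also applies to the continuous profiles on a compact Hausdorff space, with pointwise axioms, that are considered in \cite{rev}. Our proof of \textbf{Lemma 2} for (C) uses the order of $I$, and we do not claim to avoid the Riesz theorem on those more general spaces.

\appendix
\section{Proofs}
The proofs appear in the order of the statements. \textbf{Theorem 1} needs only \textbf{Proposition 1} and the two lemmas, and neither lemma depends on the other.

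\subsection{Proof of Proposition 2}
\begin{proof}
Take $f=\one_{\{0\}}$ in \eqref{occur}. This entry vanishes a.e.\ but has integral $1$ against $\delta_0$, which proves the first claim.

The sets $(0,1/n)\setminus N$, with $n\ge1$ and $N$ null, have the finite intersection property, so they belong to an ultrafilter $\mc U$ on $I$. For $E\in\Sigma$, put $\mu(E)=1$ if $E\in\mc U$ and $\mu(E)=0$ otherwise. Then $\mu$ is a weight, and $\alpha_\mu$ satisfies the three assumptions by \textbf{Proposition 1}. If a probability $\nu$ gives the same rule, then \eqref{occur} with $f=\one_{(0,1/n)}$ shows that $\nu((0,1/n))=1$ for every $n$. These intervals decrease to the empty set, so $\nu$ is not countably additive.
\end{proof}

\subsection{Proof of Lemma 1}
\begin{proof}
Fix objects $j\ne k$ and types $t\ne u$. Since $m\ge p$, there is a crisp $a$ in which $k$ is the only object of type $t$ and $j$ has type $u$. Given a profile $c$, pick one object of each type $v$ in $a$ and give it the coefficient $c_{jv}$. Give any remaining objects the coefficient $0$. By \eqref{rows}, the resulting swap profile with hub $j$ has
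\[s_j=c_j,\qquad s_k=c_{jt}\,e_u+(1-c_{jt})\,e_t,\]
and its column $t$ vanishes outside these two rows. Hence
\begin{equation}\label{key}
\alpha(c)_{jt}=\alpha(s)_{jt}=1-\alpha(s)_{kt}=\alpha(s)_{ku}.
\end{equation}
The first equality is independence, the second is optimality and zero unanimity in column $t$, and the third is zero unanimity in row $k$.

By independence, the last term of \eqref{key} is determined by $s_k$, hence by $c_{jt}$. So every cell has a map $L_{jt}$ with $\alpha(c)_{jt}=L_{jt}(c_{jt})$ for all $c$, and this map is defined on all of $\mc F$ by \eqref{occur}. As $s_{ku}=c_{jt}$, the identity \eqref{key} now reads
\[L_{jt}=L_{ku}\qquad\text{whenever $j\ne k$ and $t\ne u$.}\]
Since $m\ge3$, this links any two cells of one column to a common cell in a third row. It also links any two columns. Thus all the $L_{jt}$ are one map $L$. By zero unanimity, $L(f)=0$ when $f=0$ a.e.

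Now keep $a$, move the hub to $k$, and allow arbitrary coefficients. By \eqref{rows}, column $t$ of the swap profile is $(f_1,\dots,f_m)$, so optimality gives $\sum_\ell L(f_\ell)=1$. In particular, for $f,g,f+g\in\mc F$,
\[L(f)+L(g)+L(1-f-g)=1=L(f+g)+L(1-f-g).\]
So $L$ is additive, and $f=g=0$ gives $L(1)=1$.
\end{proof}

\subsection{Proof of Lemma 2}
\begin{proof}
Being additive and nonnegative, $L$ is monotone. Additivity gives $L(qg)=qL(g)$ for rational $q\in[0,1]$, and monotonicity gives it for all $q\in[0,1]$. Hence, for $f\in\mc F$ and finitely many $g_k\in\mc F$ and $q_k\in[0,1]$,
\begin{equation}\label{lower}
f\ge\sum_kq_kg_k\quad\implies\quad L(f)\ge\sum_kq_kL(g_k).
\end{equation}
It suffices to find a weight $\mu$ with $L(f)\ge\int_If\,d\mu$ for every $f\in\mc F$, because applying this to $1-f$ gives the reverse inequality.

\gap
\textsl{Setting (M).} The formula $\mu(E)=L(\one_E)$ defines a weight. The step function $\frac1n\sum_{k=1}^n\one_{\{f\ge k/n\}}$ lies between $f-\frac1n$ and $f$. So for every $n$, \eqref{lower} gives
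\[L(f)\ge\frac1n\sum_{k=1}^n\mu(\{f\ge k/n\})\ge\int_If\,d\mu-\frac1n.\]

\gap
\textsl{Setting (C).} For $0\le\theta<1$, put
\[Q(\theta)=\inf\{y\in I\mid L(g)>\theta\text{ for some $g\in\mc F$ with }g\le\one_{[0,y]}\}.\]
The set contains $y=1$ and shrinks as $\theta$ grows. So $Q\colon[0,1)\to I$ is nondecreasing, and $\mu(E)=\lambda(Q^{-1}(E))$ defines a Borel probability measure.

Fix $n$ and consider the ramps $R_k(i)=\min\{1,\max\{0,k-ni\}\}$, which satisfy $0=R_0\le\dots\le R_{n+1}=1$. For $0\le k\le n$, the tent $g_k=R_{k+1}-R_k$ vanishes outside $J_k=I\cap\left[\frac{k-1}n,\frac{k+1}n\right]$, and the tents sum to $1$. The intervals $[L(R_k),L(R_{k+1}))$ partition $[0,1)$ and have lengths $L(g_k)$.

If $\theta\in[L(R_k),L(R_{k+1}))$, then $Q(\theta)\in J_k$. Indeed, the choice $g=R_{k+1}$ shows that $Q(\theta)\le\max J_k$. On the other hand, if $y<\frac{k-1}n$ and $g\le\one_{[0,y]}$, then $g\le R_k$ and so $L(g)\le\theta$.

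Given $f\in\mc F$, let $q_k=\min_{J_k}f$ and $\epsilon_n=\max_k(\max_{J_k}f-q_k)$. Then $f\ge\sum_kq_kg_k$, so by \eqref{lower},
\[\int_If\,d\mu=\int_0^1f(Q(\theta))\,d\theta\le\sum_{k=0}^n(q_k+\epsilon_n)L(g_k)\le L(f)+\epsilon_n.\]
Finally, $\epsilon_n\to0$ because $f$ is uniformly continuous.
\end{proof}

\subsection{Proof of Theorem 1}
\begin{proof}
One direction is \textbf{Proposition 1}. For the other, the two lemmas give
\[\alpha(c)_{jt}=L(c_{jt})=\int_Ic_{jt}\,d\mu.\]
By \eqref{occur}, $\alpha$ determines $\int_If\,d\mu$ for every $f\in\mc F$. These integrals determine $\mu$: in (M) because $\mc F$ contains the indicators, and in (C) because a Borel probability measure on $I$ is determined by its integrals of continuous functions.
\end{proof}

\subsection{Proof of Corollary 1}
\begin{proof}
If $\mu$ is countably additive, apply the dominated convergence theorem to each entry. Conversely, let $E_n\in\Sigma$ decrease to the empty set. The profiles \eqref{occur} with $f=\one_{E_n}$ converge pointwise to the constant profile $b$, so $\mu(E_n)\to b_{jt}=0$. A finitely additive probability with this property is countably additive.
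\end{proof}

\end{document}
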